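# ON THE SECOND DERIVATIVES OF CONVEX FUNCTIONS ON BANACH SPACES: FINITE-DIMENSIONAL PROJECTIONS AND THE ROLE OF SEPARABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a proper l.s.c. convex function $\phi$ on a Banach space, let $E$ be the set of points of the graph of $\partial\phi$ at which the second-order difference quotients have a generalized quadratic Mosco limit. When the space is separable, we prove that $E$ is dense and that, locally, its image under every finite-dimensional Minty map has full Lebesgue measure. Provided Martin's Maximum is consistent, ZFC does not decide whether density of $E$ for every $\phi$ forces the space to be separable.

## 1. Introduction

Throughout, $X\ne\{0\}$ is a real Banach space and $\phi:X\to(-\infty,+\infty]$ is proper, lower semicontinuous (l.s.c.) and convex. The graph of its subdifferential is

$$G(\partial\phi)=\{(x,y)\in X\times X^*:\ \phi(x)<\infty,\ \ \phi(x+h)\ge\phi(x)+y(h)\text{ for all }h\in X\}.$$

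In finite dimensions, $\phi$ has a generalized second derivative at almost every point of this graph (Rockafellar [12]). Kato [7] proved that in a separable Hilbert space such points are dense. His argument parametrizes the graph by $x+y$ and applies Mignot's differentiability theorem [8] to the resolvent, so it depends on the Hilbert structure. These derivatives were studied further by Do [6] and by Borwein and Noll [3]. For classical second-order Gâteaux expansions of continuous convex functions, Wang [15] recently showed that density holds in a separable space exactly when the space has martingale type 2.

We prove an almost everywhere form of Kato's theorem in every separable Banach space. Finitely many coordinates of "$x+y$" still make sense there. We show that almost every value of these coordinates is taken at a point of twice differentiability, and that the same is true within each open subset of the graph.

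We then ask whether the density statement characterizes separable spaces. It does under Martin's Maximum, and it does not in the Cohen model.

## 2. Preliminaries

We give $X\times X^*$ the norm $\|x\|+\|y\|$. The set $G(\partial\phi)$ is closed, and $(x,y)\mapsto\phi(x)$ is continuous on it. We write $\phi^*$ for the conjugate of $\phi$, and $|\cdot|$ for Hilbert norms and for Lebesgue measure. Standard convex analysis, including the Brøndsted–Rockafellar theorem and the maximal monotonicity of subdifferentials, is used as in [10].

Functions $f_t$ converge to $f$ *in the sense of Mosco* as $t\downarrow0$ if, for every sequence $t_i\downarrow0$ and every $h\in X$:

- (M1) $\liminf f_{t_i}(h_i)\ge f(h)$ whenever $h_i\to h$ weakly;
- (M2) $\limsup f_{t_i}(h_i)\le f(h)$ for some sequence $h_i\to h$ in norm.

A *generalized quadratic form* is an l.s.c. function $q:X\to[0,+\infty]$ such that $q(0)=0$, $q(sh)=s^2q(h)$ for $s\neq0$, and
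$$q(h+p)+q(h-p)=2q(h)+2q(p).$$
Its domain is a linear subspace, on which $q$ comes from a positive semidefinite symmetric bilinear form $q(\cdot,\cdot)$.

A multi-valued operator $Q$ from $X$ to $X^*$ is *linear* if its graph $G(Q)$ is a subspace. It is *positive* if $f(u)\ge0$ for all $(u,f)\in G(Q)$. It is *self-adjoint* if $Q=Q^*$, where
$$G(Q^*)=\{(v,g)\in X\times X^*: f(v)=g(u)\text{ for all }(u,f)\in G(Q)\}.$$

A *Minty map* is a map
$$\pi(x,y)=Px+R^*y\in\mathbb R^n,$$
where $n\geq1$ and $P:X\to\mathbb R^n$, $R:\mathbb R^n\to X$ are continuous linear maps with $PR=I$.

Let $\mathcal N$ be the cone of forms $\Lambda=\sum k_i^2$ with $k_i\in X^*$ and $\sum\|k_i\|^2<\infty$. Let $\nu(\Lambda)$ be the infimum of $\sum\|k_i\|^2$ over all such representations. Then $\nu$ is countably subadditive and $\Lambda(h)\le\nu(\Lambda)\|h\|^2$. Members of $\mathcal N$ are weakly sequentially continuous, so adding or subtracting one preserves Mosco convergence.

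A measurable set $V\subset\mathbb R^n$ is *d-open* if it has Lebesgue density one at each of its points. By the density theorem, every set of positive measure contains a nonempty d-open set. Moreover,

$$\text{if $V$ is d-open and $u\in V$, then } u\in V'\subset\overline{V'}\subset V\text{ for some d-open }V'.\tag{2.1}$$

To see this, choose compact sets $K_i\subset V\cap\{w:2^{-i-1}\le|w-u|\le2^{-i}\}$ that omit measure at most $4^{-in}$. Let $V'$ be the set of density points of the compact set $\{u\}\cup\bigcup K_i$.

Finally, $\operatorname{cov}(\mathcal M)$ is the least number of meager sets covering $\mathbb N^{\mathbb N}$, and $\mathfrak b$ is the bounding number [2]. We shall use the following condition, which every separable space satisfies.

**(L)** $X$ is hereditarily Lindelöf in its weak topology and has a norm dense subset of cardinality less than $\operatorname{cov}(\mathcal M)$.

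## 3. Main results

For $(x,y)\in G(\partial\phi)$ and $t>0$ put
$$\Delta_{x,y,t}(h)=t^{-2}\big(\phi(x+th)-\phi(x)-t\,y(h)\big).$$
Let $E(\phi)$ be the set of $(x,y)\in G(\partial\phi)$ for which $\Delta_{x,y,t}$ converges in the sense of Mosco, as $t\downarrow0$, to a generalized quadratic form $q_{x,y}$.

**Theorem 1.** *Let $X$ be a separable Banach space and let $\phi$ be proper, l.s.c. and convex.*

(i) *Every Minty map $\pi$ sends $G(\partial\phi)$ onto $\mathbb R^n$. For every relatively open $W\subset G(\partial\phi)$, the set $\pi(W)$ is open and*
$$\big|\pi(W)\setminus\pi(E(\phi)\cap W)\big|=0.$$
*In particular, $E(\phi)$ is dense in $G(\partial\phi)$.*

(ii) *Let $R:\mathbb R^n\to X$ be linear and let $O$ be an open ball in $X^*$. Then almost every $u\in R^*(O\cap\operatorname{dom}\phi^*)$ equals $R^*y$ for some $(x,y)\in E(\phi)$ with $y\in O$.*

(iii) *For $(x,y)\in E(\phi)$, the operator $Q_{x,y}=\partial q_{x,y}$ is linear, positive and self-adjoint. There is a closed linear operator $T$, from a subspace of $X$ into a Hilbert space, such that $q_{x,y}(h)=\frac12|Th|^2$ on $\operatorname{dom}T$ and $q_{x,y}=+\infty$ elsewhere.*

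**Corollary.** *Let $X$ be separable and reflexive, and let $P:X\to\mathbb R^n$ be continuous and linear. For almost every $u\in\mathbb R^n$, the set*
$$\{x: Px=u,\ (x,y)\in E(\phi)\text{ for some }y\}$$
*is dense in $\operatorname{dom}\phi\cap P^{-1}(u)$.*

Say that $X$ has the *Kato property* if $E(\phi)$ is dense in $G(\partial\phi)$ for every proper l.s.c. convex $\phi$ on $X$.

**Theorem 2.** (i) *Every Banach space satisfying* (L) *has the Kato property.*

(ii) *If $X$ has an uncountable biorthogonal system, there is a proper l.s.c. convex $\phi$ on $X$ such that $\Delta_{x,y,t}$ has no Mosco limit at any $(x,y)\in G(\partial\phi)$.*

(iii) *Under Martin's Maximum, the Kato property is equivalent to separability. If $\mathfrak b=\aleph_1<\operatorname{cov}(\mathcal M)$, some nonseparable space $C(K)$ has the Kato property. Thus, if Martin's Maximum is consistent, the equivalence is independent of ZFC.*

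**Remark.** For $X=\mathbb R^n$ and $P=R=I$, Theorem 1(i) is the almost everywhere theorem of [12]; see also [7, Remark 4.2(2)]. In a Hilbert space, (i) can also be obtained from Kato's argument, using Gaussian almost everywhere differentiability of the resolvent and Fubini's theorem. The point of (i) is that it needs no geometric assumption on $X$. It applies to $c_0$, $C[0,1]$ and $\ell_p$ with $1\le p<2$, where by [15] a continuous convex function may have no classical second-order expansion at all.

## 4. Proof of Theorem 1

In the lemmas below, $X$ is arbitrary unless otherwise stated. The first is a variational principle that needs no smooth norm.

**Lemma 4.1.** *Given $d\in\mathbb N$ and $C,\varepsilon>0$, there is $\varrho>0$ with the following property. Let $N\in\mathcal N$ be a sum of $d$ squares with $\nu(N)\le C$. Let $F:X\to(-\infty,+\infty]$ be proper and l.s.c., with $F+N$ convex and $F(0)\le\inf F+2$. Then there are $v\in X$, $\ell\in X^*$ and $\Gamma\in\mathcal N$ such that $\|v\|,\|\ell\|\le\varrho$, $\nu(\Gamma)\le\varepsilon$, $F(v)\le F(0)$ and*
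$$F(v+p)\ge F(v)+\ell(p)-\Gamma(p)\qquad(p\in X).$$

**Proof.** For $i\ge0$ put
$$\varepsilon_i=2(2/3)^i,\qquad \tau_i=\frac{\varepsilon}{2(C+1)(i+1)^2}.$$
A ball of radius $(3/\tau_i)^{1/2}$ in $\mathbb R^d$ can be covered by $n_i$ sets of diameter at most one, where $n_i$ grows polynomially in $i$. Hence the numbers $r_i=(n_i\varepsilon_i/\tau_i)^{1/2}$ are summable.

Starting from $F_0=F$ and $v_0=0$, we construct $v_i\in X$ and $\Gamma_i\in\mathcal N$ such that
$$F_{i+1}=F_i+\Gamma_i(\cdot-v_i),\qquad F_i(v_i)\le\inf F_i+\varepsilon_i .$$
If some $v$ with $\|v-v_i\|\le r_i$ satisfies $F_i(v)\le F_i(v_i)-\varepsilon_i/3$, take $v_{i+1}=v$ and $\Gamma_i=0$.

Otherwise take $v_{i+1}=v_i$, and split the set
$$\{v:\ F_i(v)\le F_i(v_i)-2\varepsilon_i/3,\ \ \tau_iN(v-v_i)\le\varepsilon_i\}$$
into at most $n_i$ parts of diameter at most $(\varepsilon_i/3)^{1/2}$ in the seminorm $\sqrt N$. Let $v=\sum\lambda_lp_l$ be a convex combination of points of one part. Convexity of $F_i+N$ gives
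$$F_i(v)\le\sum\lambda_lF_i(p_l)+\sum\lambda_lN(p_l-v)\le F_i(v_i)-\varepsilon_i/3 .$$
So the convex hull of each part misses the ball of radius $r_i$ about $v_i$. Thus for each part there is a unit functional $k$ with $k(v-v_i)\ge r_i$ on that part. Summing over the parts, set
$$\Gamma_i=\tau_iN+\varepsilon_ir_i^{-2}\sum k^2 .$$
Then $\nu(\Gamma_i)\le(C+1)\tau_i$. Also $\Gamma_i(v-v_i)\ge\varepsilon_i$ whenever $F_i(v)\le F_i(v_i)-2\varepsilon_i/3$. Therefore $\inf F_{i+1}\ge F_i(v_i)-\varepsilon_{i+1}$, as required.

The points $v_i$ converge to some $v$ with $\|v\|\le\sum r_i$. The values $F_i(v_i)$ decrease to some $a\le F(0)$, and $\inf F_i\to a$. Lower semicontinuity gives $F_i(v)\le a$ for every $i$. Hence $F+\sum\Gamma_i(\cdot-v_i)$ attains its minimum $a$ at $v$. Expanding the sum at $v$ gives the assertion, with $\Gamma=\sum\Gamma_i$ and $\ell=-2\sum\Gamma_i(v-v_i,\cdot)$. Here $\|\ell\|\le2\varepsilon\sum r_i$. $\square$

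The next two lemmas let us keep finitely many coordinates of a subgradient outside a set of small measure. Let $\Omega_n$ be the volume of the unit ball of $\mathbb R^n$.

**Lemma 4.2.** *Let $U\subset\mathbb R^n$ be nonempty, bounded and open, and let $\tau>0$. There is an l.s.c. convex $j:\mathbb R^n\to[0,+\infty]$, with $j(0)=0$ and $j(w)=+\infty$ for $|w|>2\tau$, that has the following property. If $j(w_0)<\infty$, $\xi\in U$, $\alpha>0$ and*
$$j(w_0+w)\ge j(w_0)+\xi\cdot w+\alpha|w|^2\quad\text{for all small }w,$$
*then $\Omega_n(\alpha\tau)^n\le|U|$.*

**Proof.** By Brenier's theorem [5], there is a convex function $\kappa$ whose gradient carries normalized Lebesgue measure on $U$ to normalized Lebesgue measure on the ball of radius $\tau$ about $0$. Replace $\kappa$ by the supremum of its affine minorants with slope of norm at most $\tau$. This makes it $\tau$-Lipschitz on $\mathbb R^n$ and leaves its gradient unchanged almost everywhere in $U$. Next subtract a supporting affine function at $0$. Now $\kappa\ge0=\kappa(0)$, $\kappa$ is $2\tau$-Lipschitz, and the target is another ball of radius $\tau$. Put $j=\kappa^*$.

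Suppose the displayed inequality holds for $|w|\le r$. By convexity,
$$j(w_0+w)-j(w_0)-\xi\cdot w\ge\alpha|w|\min(|w|,r)\quad\text{for all }w.$$
If $\nabla\kappa(\xi')=w_0+w$, the left side is at most $(\xi'-\xi)\cdot w$. So for small $s$, the map $\nabla\kappa$ sends almost all of the ball $B(\xi,s)\subset U$ into $B(w_0,s/\alpha)$. Comparing measures gives $\Omega_ns^n/|U|\le(s/\alpha\tau)^n$. $\square$

From now on a linear map $R:\mathbb R^n\to X$ is fixed.

**Lemma 4.3.** *Let $V\subset\mathbb R^n$ be d-open, let $u\in V$, and let $t$ run through a sequence decreasing to $0$. Let $f_t$ be proper l.s.c. convex functions and $\psi_t$ Fréchet differentiable functions on $X$. Put*
$$\rho_t(v,p)=\psi_t(v+p)-\psi_t(v)-\psi_t'(v)p,$$
*and assume that*
$$(f_t-\psi_t)(0)\le\inf(f_t-\psi_t)+1,\qquad -M_t(p)\le\rho_t(v,p)\le N_t(p).$$
*Here $M_t,N_t\in\mathcal N$, each $N_t$ is a sum of $d$ squares with $d$ fixed, and $\nu(M_t)$, $\nu(N_t)$, $\|\psi_t'(0)\|$ are bounded.*

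*Let $\varepsilon>0$. Then for small $t$ there are $v_t,\bar v_t\in X$, $z_t\in\partial f_t(\bar v_t)$ and $\Gamma_t\in\mathcal N$ such that $v_t$ and $z_t$ are bounded, $v_t-\bar v_t\to0$, $\nu(\Gamma_t)\le\varepsilon$, and:*

(a) $f_t(\bar v_t)-\psi_t(v_t)\le f_t(0)-\psi_t(0)$.

(b) $f_t(\bar v_t+p)-f_t(\bar v_t)-z_t(p)\ge\rho_t(v_t,p)-\Gamma_t(p)$ *for all $p$.*

(c) *Suppose there is $\alpha>0$ such that, for each small $t$, $\rho_t(v_t,Rw)-\Gamma_t(Rw)\ge\alpha|w|^2$ on some neighborhood of $w=0$. Then $u+tR^*z_t\in V$ for all small $t$.*

**Proof.** Since $u$ is a density point of $V$, we can choose $s_t\to\infty$ and nonempty bounded open sets $U_t$ with $|U_t|\to0$ and
$$U_t\supset\{\xi:|\xi|\le s_t,\ u+t\xi\notin V\}.$$
Take $j_t$ from Lemma 4.2 for $U_t$ and $\tau_t=|U_t|^{1/(2n)}$. The function
$$\tilde f_t(v)=\min_w\{f_t(v-Rw)+j_t(w)\}$$
is proper, l.s.c. and convex, and $\tilde f_t\le f_t$.

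Put $H_t=M_t+N_t$, and fix $\varepsilon_1>0$ with $\varepsilon_1\nu(H_t)\le\varepsilon/2$ for all $t$. We have
$$(\psi_t'(v)-\psi_t'(0))p=\rho_t(0,v+p)-\rho_t(0,v)-\rho_t(v,p),$$
and the right side is at most $3H_t(v)+3H_t(p)$ in absolute value. Rescaling $p$ gives
$$|(\psi_t'(v)-\psi_t'(0))p|\le\varepsilon_1H_t(v)+9H_t(p)/\varepsilon_1 .$$
Thus $\psi_t'$ is bounded on bounded sets, uniformly in $t$. Moreover
$$|\psi_t(v-Rw)-\psi_t(v)|\le\varepsilon_1H_t(v)+o(1),$$
uniformly for $v\in X$ and $|w|\le2\tau_t$.

It follows that $F_t=\tilde f_t-\psi_t+\varepsilon_1H_t$ satisfies $F_t(0)\le\inf F_t+2$ for small $t$. Also $F_t+N_t$ is convex. Apply Lemma 4.1 with $\varepsilon/2$, and expand $\psi_t$ and $H_t$ at the resulting point. We obtain bounded $v_t,z_t$ and forms $\Gamma_t$ with $\nu(\Gamma_t)\le\varepsilon$, such that $F_t(v_t)\le F_t(0)$ and
$$\tilde f_t(v_t+p)-\tilde f_t(v_t)\ge z_t(p)+\rho_t(v_t,p)-\Gamma_t(p).\tag{4.1}$$

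Let $w_t$ realize the minimum defining $\tilde f_t(v_t)$, and put $\bar v_t=v_t-Rw_t$. Then (a) holds. The left side of (4.1) is at most $f_t(\bar v_t+p)-f_t(\bar v_t)$, which gives (b). By convexity, (b) implies $z_t\in\partial f_t(\bar v_t)$.

For $p=Rw$, the left side of (4.1) is also at most $j_t(w_t+w)-j_t(w_t)$. Under the hypothesis of (c), Lemma 4.2 therefore shows that $R^*z_t\in U_t$ implies $\Omega_n\alpha^n\le|U_t|^{1/2}$. This is false for small $t$. Since $R^*z_t$ is bounded, (c) follows. $\square$

We now set up the second-order lower estimates that will be improved step by step. Given $(x,y)\in G(\partial\phi)$ and $\Lambda\in\mathcal N$, write
$$g(h)=\phi(x+h)-\phi(x)-y(h)+\Lambda(h),\qquad g_t=t^{-2}g(t\,\cdot)=\Delta_{x,y,t}+\Lambda .\tag{4.2}$$
The function $g$ is nondecreasing along rays from $0$. Hence, for $A\in\mathcal N$ and $r>0$,
$$g\ge A\text{ on }\{A\le r\}\quad\Longrightarrow\quad g\ge\min(A,r)\text{ on }X.\tag{4.3}$$

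A *jet* is a tuple $J=(x,y,\Lambda,A,\Psi)$, where $x,y,\Lambda$ are as above, $A\in\mathcal N$ is a finite sum of squares, and $\Psi$ is a Lipschitz function on $X$ with
$$\min(A,r)\le\Psi\le\min(A,g)\quad\text{for some }r>0.\tag{4.4}$$
The jet lies *over* $V$ if $R^*y\in V$. For $c\ge0$, it is *$c$-regular* if
$$e^{-c}A(Rw)>\Lambda(Rw)+c\|Rw\|^2\quad\text{for all }w\ne0 .$$
We write $J\preceq_cJ'$ if
$$\|(x',y')-(x,y)\|\le c,\quad \Lambda'-\Lambda\in\mathcal N,\quad \nu(\Lambda'-\Lambda)\le c,\quad A'\ge e^{-c}A,\quad \Psi'\ge e^{-c}\Psi .$$
Then $J\preceq_cJ'\preceq_{c'}J''$ implies $J\preceq_{c+c'}J''$. If $J$ is $(c+c')$-regular and $J\preceq_cJ'$, then $J'$ is $c'$-regular.

For $h\in X$, an integer $m\ge1$ and a function $f\ge0$, put
$$\Phi_{h,m}(f)=\inf_v\{f(v)+m\|v-h\|\}.$$
The main step says that a jet which underestimates $g_t$ can be improved, with a gain much larger than the cost $c$.

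**Lemma 4.4.** *For every integer $m\geq1$ and every $L\ge1$ there is $\beta>0$ with the following property. Let $V$ be d-open, let $J$ be a $(1/L)$-regular jet over $V$, let $h\in X$, and write $\Phi=\Phi_{h,m}$. Suppose that*
$$\Phi(A)\le m,\qquad \limsup_{t\downarrow0}\Phi(g_t)>\Phi(A)+1/m .$$
*Then there are $c\in[\beta,1/(2L)]$ and a jet $J'$ over $V$ such that $J\preceq_cJ'$ and $\Phi(A')\ge\Phi(A)+2Lc$.*

**Proof.** Put $\delta=1/m$, $C_m=2m^2+2$ and $\omega=m+1+2LC_m$. Choose $\mu\ge1$, and then $\eta\in(0,\delta/2]$, such that
$$\sqrt{2/\mu}\,\big(1+2\sqrt{m+1}\big)+2/\mu\le\delta/4,\qquad 2\sqrt{2\mu}\,(2\sqrt\eta+\eta)\le1/2 .\tag{4.5}$$
Put $\lambda=16\mu\omega$, and choose $\sigma>0$ such that
$$\sigma e^\lambda\le\delta/4,\qquad 2\mu\lambda\sigma e^\lambda\le\eta/\omega.$$
Set $\beta=C_m\mu\lambda\sigma$. All these numbers depend only on $m$ and $L$.

*Step 1: a barrier.* Let $t\downarrow0$ along a sequence on which $\Phi(g_t)>\Phi(A)+\delta$. By separation there is a continuous affine function $\ell$ with
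$$g_t\ge\ell\ge\Phi(A)+\delta-m\|\cdot-h\| .$$
Its linear part $k$ satisfies $\|k\|\le m$. Consider the nonempty bounded set
$$Y=\{v:A(v)+m\|v-h\|\le\Phi(A)+\eta\}.$$
On $Y$ we have $A\le m+1$ and $\ell-A\ge\delta/2$. Testing the infimum $\Phi(A)$ at midpoints gives $A(v-v')\le4\eta$ for $v,v'\in Y$. Choose $v_*\in Y$ nearly minimizing $k$ on $Y$, so that
$$A(v-v_*)\le4\eta,\qquad k(v-v_*)\ge-\eta\qquad(v\in Y).\tag{4.6}$$
With $k^-=\max(-k,0)$, define
$$S=A+k^2,\qquad S_-=A+(k^-)^2,\qquad b(v)=\max_{s\le1}\{s-\mu S_-(v-sv_*)\}.$$
The objects $\ell,k,v_*,S,S_-,b$ depend on $t$.

The function $b$ is concave, $b\le1$, and $b(0)\ge0$. If $s$ is a maximizer for $v$ and $a=-\mu S_-'(v-sv_*)$, then
$$-\mu S(p)\le b(v+p)-b(v)-a(p)\le0,\qquad a(p)^2\le4\mu(1-b(v))S(p).\tag{4.7}$$
The first inequality follows by using the same $s$ at $v+p$. The second then follows from concavity. The third follows from the Cauchy–Schwarz inequality and $\mu S_-(v-sv_*)\le1-b(v)$. In particular $a=b'(v)$.

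With $r$ as in (4.4), put
$$\psi_t=A-4\Big(\sqrt A-\frac{\sqrt r}{2t}\Big)_+^2+\sigma e^{\lambda b}-\Lambda,\qquad f_t=\Delta_{x,y,t}.$$
The sum of the first two terms of $\psi_t$ is at most $\min(A,r/t^2)\le g_t$. Hence $f_t-\psi_t\ge-\sigma e^\lambda\ge-1$, while $(f_t-\psi_t)(0)\le-\sigma$.

The function $\psi_t+\Lambda$ factors through the finite-dimensional Euclidean space defined by $S$. There its gradient has a Lipschitz constant independent of $t$. For the first two terms this holds because the squared distance to a Euclidean ball has $2$-Lipschitz gradient. For the third, (4.7) shows that $b'$ is $2\mu$-Lipschitz and that the Hessian of $e^{\lambda b}$ is bounded almost everywhere by
$$e^{\lambda b}\big(4\lambda^2\mu(1-b)+2\lambda\mu\big).$$
This is bounded because $b\le1$. By (4.7), $\psi_t'(0)$ is bounded too.

Thus Lemma 4.3 applies with $N_t=CS$ and $M_t=CS+\Lambda$ for a constant $C$. Use it with $u=R^*y$ and $\varepsilon=\mu\lambda\sigma$. From now on $t$ is sufficiently small.

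*Step 2: the contact point.* Since $v_t$ is bounded, the second term of $\psi_t$ vanishes at $v_t+p$ whenever $A(p)\le r/(16t^2)$. By (4.4) and Lemma 4.3(a),
$$0\le g_t(\bar v_t)-A(\bar v_t)\le\sigma e^{\lambda b(v_t)}-\sigma+o(1).\tag{4.8}$$
Therefore $e^{\lambda b(v_t)}\ge1/2$, so $b(v_t)\ge-1$. Since $g_t\ge\ell$, we also get $\ell(v_t)-A(v_t)<\delta/4$.

Let $s$ be a maximizer for $v_t$, and put $a=b'(v_t)$. Then $S_-(v_t-sv_*)\le2/\mu$. If $s=1$, then (4.5) would give
$$\ell(v_t)-A(v_t)\ge\ell(v_*)-A(v_*)-\delta/4\ge\delta/4,$$
which is false. So $s<1$, and differentiation in $s$ gives $a(v_*)=1$. Also
$$a(p)=-2\mu A(v_t-sv_*,p)+2\mu\,k^-(v_t-sv_*)\,k(p).$$
Taking $p=v-v_*$ and using (4.5) and (4.6), we obtain
$$a(v)\ge1/2\qquad(v\in Y).\tag{4.9}$$

*Step 3: the new jet.* Put $\theta=2\mu\lambda\sigma e^{\lambda b(v_t)}$. Then
$$\mu\lambda\sigma\le\theta\le\eta/\omega\le1/4.$$
Write $\xi=b(v_t+p)-b(v_t)$. The first-order Taylor remainder of $\sigma e^{\lambda b}$ at $v_t$ is
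$$\frac\theta{2\mu\lambda}(e^{\lambda\xi}-1-\lambda\xi)+\frac\theta{2\mu}(\xi-a(p)).$$
By (4.7), the second term is at least $-\theta S(p)/2$. The first is nonnegative, and it equals $4\omega\theta a(p)^2+o(S(p))$ as $S(p)\to0$.

Put $\zeta=z_t+2\Lambda(\bar v_t,\cdot)$, which is bounded as $t\downarrow0$. Define
$$x'=x+t\bar v_t,\qquad y'=y+tz_t,$$
$$A'=(1-\theta)A+\theta k^2+4\omega\theta a^2,\qquad \Lambda'=\Lambda+\Gamma_t+2\theta k^2+t\zeta^2 .$$
Then $(x',y')\in G(\partial\phi)$. Let $g'$ and $g'_t$ be the functions (4.2) for these data. Lemma 4.3(b) and the remainder estimates give
$$g_t'(p)\ge\rho_t(v_t,p)-\Gamma_t(p)+\Lambda'(p)\ge
\begin{cases}(1-\theta)A(p)&\text{if }A(p)\le r/(16t^2),\\ A'(p)&\text{if $S(p)$ is small enough.}\end{cases}\tag{4.10}$$
Since $A'\ge\theta S$, (4.3) yields, for some $r'>0$,
$$g'\ge(1-\theta)\min(A,r/16),\qquad g'\ge\min(A',r').$$
As $\Psi\le A$, the first inequality gives $g'\ge(1-\theta)\Psi$ wherever $\Psi\le r/16$.

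For the remaining points we use
$$g'(p)\ge g(t\bar v_t+p)-g(t\bar v_t)-t\zeta(p)+t\zeta(p)^2\ge\Psi(p)-O(t).$$
The last estimate is uniform in $p$. Indeed, $g\ge\Psi$, $\Psi$ is Lipschitz, $\zeta^2-\zeta\ge-1/4$, and $g(t\bar v_t)=O(t^2)$ by (4.8). Since $\theta\ge\mu\lambda\sigma$, it follows for small $t$ that $g'\ge(1-\theta)\Psi$ also where $\Psi>r/16$. Thus
$$J'=(x',y',\Lambda',A',\Psi'),\qquad \Psi'=\max\{(1-\theta)\Psi,\ \min(A',r')\},$$
is a jet.

*Step 4: cost and gain.* Let $c=C_m\theta$. Then $c\ge\beta$ and $2Lc\le\omega\theta\le1$. We have $1-\theta\ge e^{-c}$, and
$$\nu(\Lambda'-\Lambda)\le(1+2m^2)\theta+O(t),\qquad \|(x',y')-(x,y)\|=O(t).$$
So $J\preceq_cJ'$ for small $t$.

Because $J$ is $(1/L)$-regular, $(A'-\Lambda')(Rw)\ge\alpha|w|^2$ with $\alpha>0$ independent of $t$. By (4.10) and Lemma 4.3(c), $J'$ lies over $V$ for small $t$.

For $v\in Y$, (4.9) gives
$$A'(v)+m\|v-h\|\ge(1-\theta)\Phi(A)+\omega\theta.$$
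For $v\notin Y$, the left side is at least $(1-\theta)(\Phi(A)+\eta)$. Since $\eta\ge\omega\theta$, both bounds are at least
$$\Phi(A)+(\omega-m-1)\theta=\Phi(A)+2Lc.\qquad\square$$

Now assume (L). Fix a dense set $D\subset X$ of cardinality less than $\operatorname{cov}(\mathcal M)$, countable if $X$ is separable. Let $E_0$ be the set of $(x,y)\in G(\partial\phi)$ for which there are $\Lambda\in\mathcal N$, an increasing sequence $B_i\in\mathcal N$ and numbers $r_i>0$ such that, in the notation (4.2):

- (E1) $g\ge\min(B_i,r_i)$ for every $i$;
- (E2) for every $h\in D$ and every $m$ there is $i$ such that
$$\Phi_{h,m}(B_i)>m\quad\text{or}\quad\limsup_{t\downarrow0}\Phi_{h,m}(g_t)\le\Phi_{h,m}(B_i)+1/m .$$

**Lemma 4.5.** *We have $E_0\subset E(\phi)$. If $X$ is separable and $W$ is an open ball of $X\times X^*$, or the product of $X$ with an open ball of $X^*$, then $\{R^*y:(x,y)\in E_0\cap W\}$ is Lebesgue measurable.*

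**Proof.** The function $\hat q=\sup B_i$ is a generalized quadratic form. By (E1), $g_t\ge\min(B_i,r_i/t^2)$, which gives (M1) for $g_t$ and $\hat q$.

Suppose $\hat q(h_0)<\infty$. For $m\ge\hat q(h_0)+1$, choose $h\in D$ with $\|h-h_0\|\le m^{-2}$. Then $\Phi_{h,m}(B_i)\le\hat q(h_0)+1/m\le m$ for all $i$. By (E2), for every small $t$ there is $v$ with
$$g_t(v)+m\|v-h\|\le\hat q(h_0)+3/m .$$
Since $g_t\ge0$, a diagonal choice with $m\to\infty$ gives (M2).

Hence $\Delta_{x,y,t}\to\hat q-\Lambda$ in the sense of Mosco. This limit is nonnegative by (M2), so it is a generalized quadratic form.

If $X$ is separable, then $X^*$ with its weak\* Borel sets is a standard Borel space, and the dual norm and the pairing are Borel. Code members of $\mathcal N$ by square summable sequences in $X^*$. Choose $x_l\in\operatorname{dom}\phi$ such that the points $(x_l,\phi(x_l))$ are dense in the graph of $\phi$.

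The subgradient inequality and (E1) need only be tested at the vectors $x_l-x$. The infima defining $\Phi_{h,m}(g_t)$ and $\Phi_{h,m}(B_i)$ may be taken over the vectors $(x_l-x)/t$ and over $D$, respectively. Moreover
$$\Phi_{h,m}(g_t)=\inf_p\{t^{-2}g(p)+m\|p/t-h\|\}$$
is continuous in $t>0$, because locally in $t$ only vectors with bounded $\|p\|$ and $g(p)$ matter. So the upper limit in (E2) may be taken over rational $t$.

All the conditions are therefore Borel in the data, and $E_0$ is analytic. The set in the statement is then analytic, hence measurable. $\square$

**Lemma 4.6.** *Assume* (L). *Let $V$ be d-open, and let $J_0=(x_0,y_0,\Lambda_0,A_0,\Psi_0)$ be a $0$-regular jet over $V$. Then $(x_0,y_0)$ lies in the closure of $\{(x,y)\in E_0:R^*y\in V\}$.*

**Proof.** A *node* is a triple $(J,U,\gamma)$, where $0<\gamma\le1$, $U$ is d-open, and $J$ is a $2\gamma$-regular jet over $U$. For every small $\gamma_0$, the triple $(J_0,V,\gamma_0)$ is a node. We build a countably branching tree with this root.

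Fix a node $(J,U,\gamma)$ and an integer $m\ge1$. Put $L=2(m+2)/\gamma$, and take $\beta$ from Lemma 4.4. To each pair $(J',c)$, with $J'$ over $U$ and $J\preceq_cJ'$, assign the *score*
$$h\longmapsto\min\{\Phi_{h,m}(A'),m+1\}-Lc .$$
Let $\Sigma(h)$ be the supremum of the scores at $h$. The pair $(J,0)$ shows that $\Sigma\ge0$. Pairs with $c>\gamma/2$ have negative scores, so they do not affect the supremum.

Each score is weakly l.s.c., since $h\mapsto\Phi_{h,m}(A')$ is convex and continuous. Apply the hereditary Lindelöf property to the sets $\{\Sigma>s\}$ with $s$ rational. This gives countably many pairs with $c\le\gamma/2$ whose scores have supremum $\Sigma$ everywhere.

For each of these pairs form a successor node $(J',U',\gamma')$. By (2.1) we can arrange that
$$\overline{U'}\subset U,\qquad \gamma'\le\gamma/2,\qquad (m+1+L)\gamma'\le L\beta/2 .$$
Say that this successor *settles* $(h,m)$ if its score at $h$ exceeds $\Sigma(h)-L\beta/2$. Carry this out for every $m$, and repeat at every new node.

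Enumerate the successors of each node, with repetitions if needed, so that the branches are indexed by $\mathbb N^{\mathbb N}$. For fixed $(h,m)$, the branches that contain a node settling $(h,m)$ form a dense open set. There are fewer than $\operatorname{cov}(\mathcal M)$ pairs $(h,m)$ with $h\in D$. Hence some branch $(J_i,U_i,\gamma_i)$ settles all of them.

Along this branch, $J_i\preceq_{c_i}J_{i+1}$ and $c_i+\gamma_{i+1}\le\gamma_i$. Thus $(x_i,y_i)$ converges to some $(x,y)\in G(\partial\phi)$ within distance $\gamma_0$ of $(x_0,y_0)$, and $R^*y\in\bigcap U_i$. The forms $\Lambda_i$ increase to some $\Lambda\in\mathcal N$ with $\nu(\Lambda-\Lambda_i)\le\gamma_i$. The forms $B_i=e^{-\gamma_i}A_i$ also increase.

For $l\ge i$, the function (4.2) belonging to $J_l$ dominates $e^{-\gamma_i}\Psi_i$. Evaluate this inequality at $x+p-x_l$ and let $l\to\infty$. We get $g(p)\ge e^{-\gamma_i}\Psi_i(p)$, where $g$ belongs to $(x,y,\Lambda)$. So (E1) holds, and
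$$J_i^*=(x,y,\Lambda,B_i,e^{-\gamma_i}\Psi_i)$$
is a jet with $J_i\preceq_{\gamma_i}J_i^*$.

To check (E2), let node $i+1$ settle $(h,m)$. Use the quantities $L,\beta,\Sigma$ belonging to node $i$ and this $m$. The jet $J_{i+1}^*$ lies over $U_i$ and is $\gamma_i$-regular, hence $(1/L)$-regular. Suppose both alternatives in (E2) fail for $B_{i+1}$. Lemma 4.4 then gives a jet $J'$ over $U_i$ and $c\in[\beta,1/(2L)]$ with
$$J_i\preceq_{c_i+\gamma_{i+1}+c}J',\qquad \min\{\Phi_{h,m}(A'),m+1\}\ge\Phi_{h,m}(B_{i+1})+2Lc .$$
On the other hand,
$$\Phi_{h,m}(B_{i+1})\ge e^{-\gamma_{i+1}}\Phi_{h,m}(A_{i+1})\ge\min\{\Phi_{h,m}(A_{i+1}),m+1\}-(m+1)\gamma_{i+1}.$$
So at $h$, the score of $(J',c_i+\gamma_{i+1}+c)$ exceeds that of $(J_{i+1},c_i)$ by at least
$$L\beta-(m+1+L)\gamma_{i+1}\ge L\beta/2.$$
It therefore exceeds $\Sigma(h)$, a contradiction. Thus $(x,y)\in E_0$. Since $\gamma_0$ was arbitrarily small, the lemma follows. $\square$

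Given a Minty map $\pi(x,y)=Px+R^*y$, put $\phi_1=\phi+\frac12|P\cdot|^2$. The linear homeomorphism
$$(x,y)\longmapsto(x,y+P^*Px)\tag{4.11}$$
carries $G(\partial\phi)$ onto $G(\partial\phi_1)$ and $E(\phi)$ onto $E(\phi_1)$. It turns $\pi$ into the map $\pi_1(x,y)=R^*y$. Every point $(x,y)\in G(\partial\phi_1)$ carries the $0$-regular jet
$$(x,y,0,A,\min(A,1)),\qquad A=\tfrac12|P\cdot|^2 .\tag{4.12}$$

**Lemma 4.7.** *In any Banach space, every Minty map restricts to an open surjection from $G(\partial\phi)$ onto $\mathbb R^n$.*

**Proof.** We work with $\phi_1$ and $\pi_1$. Let $(x,y)\in G(\partial\phi_1)$ and $0\neq u\in\mathbb R^n$. The function $g(h)=\phi_1(x+h)-\phi_1(x)-y(h)$ satisfies $g\ge\frac12|P\cdot|^2$. Hence
$$f(z)=\min_w\{g(z+Rw)-u\cdot w\}\qquad(z\in\ker P)$$
is l.s.c. and convex, with $f\ge-\frac12|u|^2$ and $f(0)\le0$.

The Brøndsted–Rockafellar theorem gives $z^*\in\partial f(z)$ with $\|z\|,\|z^*\|\le|u|$. Then $f(z)\le|u|^2$, so the minimizing $w$ satisfies $|w|\le3|u|$. By the definition of $f$,
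$$y'=y+P^*u+z^*\circ(I-RP)\in\partial\phi_1(x+z+Rw).$$
This point of the graph lies within a constant multiple of $|u|$ of $(x,y)$, and $R^*y'=R^*y+u$. $\square$

**Proof of Theorem 1.** (i) By Lemma 4.7, only the measure assertion remains. Using (4.11), we work with $\phi_1$, $\pi_1$ and the set $E_0$ belonging to $\phi_1$.

First let $W$ be the intersection of the graph with an open ball. By Lemma 4.5, the set $\pi_1(W)\setminus\pi_1(E_0\cap W)$ is measurable. Suppose it has positive measure. It then contains a nonempty d-open set $V$. Take a point of $W$ whose image lies in $V$, and apply Lemma 4.6 to its jet (4.12). We obtain a point of $E_0\cap W$ whose image lies in $V$, contrary to the choice of $V$.

A general $W$ is a union of such sets. Their images are open, so countably many of these images cover $\pi_1(W)$. This proves (i).

(ii) The set $Z=R^*(O\cap\operatorname{dom}\phi^*)$ is convex. If the assertion fails, Lemma 4.5 gives a nonempty d-open set
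$$V\subset Z\setminus\{R^*y:(x,y)\in E_0,\ y\in O\}.$$
Up to a null set, $Z$ is covered by countably many nondegenerate $n$-simplices with vertices in $Z$. One of them meets $V$ in a set of positive measure. Lifting its vertices gives an affine map $u\mapsto y(u)$ from this simplex into $O\cap\operatorname{dom}\phi^*$, with $R^*y(u)=u$. Its linear part is $P^*$ for some $P:X\to\mathbb R^n$ with $PR=I$.

By Alexandrov's theorem [1], the finite convex function $\phi^*(y(\cdot))$ has a second-order expansion almost everywhere in the simplex. Choose such an interior point $u\in V$, and put $y=y(u)$. There are $\xi\in\mathbb R^n$ and $M,r>0$ with
$$\phi^*(y+P^*w)\le\phi^*(y)+\xi\cdot w+M|w|^2\qquad(|w|\le r).$$
The function $\chi=\phi-y+\phi^*(y)$ has infimum zero. By the Fenchel inequality,
$$\chi(x)\ge\Theta(Px-\xi),\qquad\text{where }\ \Theta(s)=\max_{|w|\le r}(w\cdot s-M|w|^2).$$
The function $\Theta$ is convex, has $(2M)^{-1}$-Lipschitz gradient, and equals $|s|^2/(4M)$ near $0$.

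Choose $x_t$ with $\chi(x_t)\le t^2$. Then $Px_t-\xi=O(t)$. Put $A=|P\cdot|^2/(4M)$. Lemma 4.3 applies to
$$f_t(v)=t^{-2}\chi(x_t+tv),\qquad \psi_t(v)=t^{-2}\Theta(Px_t-\xi+tPv),$$
with $M_t=0$, $N_t=A$ and $\varepsilon=(8M\|R\|^2)^{-1}$. For small $t$ we have $\rho_t(v_t,p)=A(p)$ whenever $A(p)\le1$. By (b), (c) and (4.3),
$$(x_t+t\bar v_t,\ y+tz_t,\ \Gamma_t,\ A,\ \min(A,t^2))$$
is a $0$-regular jet over $V$. Also $y+tz_t\in O$ for small $t$. Lemma 4.6 now contradicts the choice of $V$.

(iii) Write $q=q_{x,y}$ and $Q=\partial q$. Let $T$ be the canonical map of $\operatorname{dom}q$ into the Hilbert space obtained from the form $2q(\cdot,\cdot)$ by taking the quotient by null vectors and completing. If $h_i\to h$ and $(Th_i)$ is Cauchy, then
$$q(h-h_i)\le\liminf_lq(h_l-h_i)\to0.$$
So $T$ is closed.

We have $f\in Qu$ exactly when $u\in\operatorname{dom}q$ and $f=2q(u,\cdot)$ on $\operatorname{dom}q$. Thus $Q$ is linear and positive, and $Q\subset Q^*$.

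Suppose some $(v,g)\in G(Q^*)$ has $g(v)<0$. Normalize so that $g(v)=-1$. Then $(u,f)\mapsto-g(u)+f(v)$ is a Minty map that vanishes on $G(\partial q)$, contrary to Lemma 4.7. So $Q^*$ is a monotone extension of the maximal monotone operator $Q$, and $Q^*=Q$. $\square$

**Proof of Corollary.** The conjugate of $\Delta_{x,y,t}$ is the corresponding quotient of $\phi^*$ at $(y,x)$. In a reflexive space, conjugation preserves Mosco convergence of proper l.s.c. convex functions [9]. It also preserves generalized quadratic forms, as the substitution $(h,p)\mapsto(h+p,h-p)$ in the defining suprema shows. Hence $(x,y)\in E(\phi)$ if and only if $(y,x)\in E(\phi^*)$.

Now apply Theorem 1(ii) to $\phi^*$ on the separable space $X^*$, with $R=P^*$, and let $O$ run through a countable base of open balls of $X$. $\square$

**Remark 4.1.** Several ideas above have earlier sources.

- Finding a point of differentiability by nearly maximizing a derivative goes back to Preiss [11].
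- The closest second-order argument is that of Wang [15]. He minimizes a functional of Hessians over a complete space of upper supports built from a smooth norm. Here the supports are lower ones, and Lemma 4.1 replaces the smooth norm.
- The iteration in Lemma 4.1 is modeled on the Borwein–Preiss principle [4].
- The exponential barrier in Lemma 4.4 adapts Hopf's proof of the strong maximum principle.
- The volume comparison in Lemma 4.2 is of Alexandrov–Bakelman–Pucci type.

## 5. Proof of Theorem 2

(i) Take any Minty map with $n=1$, and pass to $\phi_1$ by (4.11). Apply Lemma 4.6 to the jets (4.12) with $V=\mathbb R$. Then use the inclusion in Lemma 4.5.

(ii) Let $(a_\iota,a_\iota^*)_{\iota\in I}$ be an uncountable biorthogonal system. Put $j(0)=0$ and
$$j(s)=s^2(2+\sin\log|s|)\qquad(s\ne0).$$
This function is $C^1$, and $j''(s)=4+\sin\log|s|+3\cos\log|s|>0$ for $s\ne0$. So $j$ is convex. The function
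$$\phi(x)=\sum_{\iota\in I}j(a_\iota^*(x))$$
is the supremum of its finite partial sums and vanishes at $0$. It is therefore proper, l.s.c. and convex.

Let $(x,y)\in G(\partial\phi)$. Since $\phi(x)<\infty$ and $I$ is uncountable, $a_\iota^*(x)=0$ for some $\iota$. For $h\in\ker a_\iota^*$ we have
$$\phi(x+h+sa_\iota)=\phi(x+h)+j(s).$$
It follows that $y(a_\iota)=0$, and that
$$\Delta_{x,y,t}(h)\ge t^{-2}j(t\,a_\iota^*(h))\qquad(h\in X),$$
with equality at $h=a_\iota$.

Suppose $q$ is a Mosco limit. Along $t_i\downarrow0$ with $\sin\log t_i=-1$, condition (M1) gives $q(a_\iota)\le1$. Along $t_i\downarrow0$ with $\sin\log t_i=1$, condition (M2) gives $q(a_\iota)\ge3$. This is a contradiction.

(iii) Todorcevic [14] proved that under Martin's Maximum every nonseparable Banach space has an uncountable biorthogonal system. With (i) and (ii), this gives the first assertion.

If $\mathfrak b=\aleph_1$, there is a scattered compact Hausdorff space $K$ of cardinality $\aleph_1$ all of whose finite powers are hereditarily separable [13, Chapter 2]. The space $C(K)$ has density $\aleph_1$. Hereditary separability of the finite powers implies that $C(K)$ is hereditarily Lindelöf in the pointwise topology [16].

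Since $K$ is scattered, $C(K)^*=\ell_1(K)$, so the weak and pointwise topologies agree on bounded sets. Thus $C(K)$, a countable union of bounded sets, is hereditarily Lindelöf in the weak topology. If also $\aleph_1<\operatorname{cov}(\mathcal M)$, it satisfies (L) and so has the Kato property.

Finally, $\mathfrak b=\aleph_1<\operatorname{cov}(\mathcal M)$ holds after adding $\aleph_2$ Cohen reals to a model of the continuum hypothesis [2]. $\square$

**Remark 5.1.** (1) Borwein and Noll [3, §3, Example 2] gave a continuous convex function on a nonseparable Hilbert space with no classical second-order expansion. The example in (ii) uses the familiar device of a coordinate outside the countable support of $x$. Every nonseparable reflexive space has an uncountable biorthogonal system. So among reflexive spaces, the Kato property is equivalent to separability in ZFC.

(2) We do not know whether the Corollary holds without reflexivity.
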